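# Timely Updates Through a Shared FCFS Queue: Periodic Updating Minimizes Average Age Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source reaches its monitor through an infinite-buffer first-come-first-served queue that also carries stationary cross traffic. Among all update schedules that use no feedback, a periodic one is shown to minimize the average age of information. The service times may be any stationary sequence independent of the cross traffic, the mean update rate may be capped, and private time-varying links may precede the shared queue. When $N$ independent stationary sources feed the queue directly, every vector of finite average ages is matched or improved, in all coordinates, by periodic sources with independent uniform phases and no higher rates. For a single queue with compound Poisson cross traffic, i.i.d. service times, finite variances and no rate cap, feedback reduces the minimum average age by at most a factor of two. This factor is tight.

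## I. Introduction

A monitor that follows a remote process needs recent samples of it. If the newest sample it holds at time $t$ was generated at time $u(t)$, its age of information (AoI) is $\Delta(t)=t-u(t)$ [1]. When the samples cross a first-come-first-served (FCFS) queue, sending rarely leaves the monitor stale, and sending often builds a backlog that delays every user of the queue.

Kaul and Yates [2] quantified this tradeoff for Poisson sources sharing an exponential server. They found the age of each source, and traced the age pairs that two sources obtain by varying their rates. A sensor, however, can choose all of its sampling times. We ask which ages are achievable in the shared queue when the update processes themselves are free.

The obstacle is the term whose earlier miscalculation is corrected in [2]. If an update follows a gap $X$ and has delay $T$, the average age is
$$\frac{E[X^2]/2+E[XT]}{E[X]}.$$
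Equal gaps minimize $E[X^2]$. But a long gap lets the queue drain, so irregular gaps can make $X$ and $T$ negatively correlated, which lowers the age. In fact, at a prescribed update rate, periodic updating need not be best (Section IV-C).

We show that at the best period these two effects combine into a sum of squares. This leads to three results.

- Against stationary cross traffic at one shared queue, a periodic schedule minimizes the average age among all schedules without feedback (Theorem 2).
- For $N$ independent stationary sources that feed the queue directly, periodic sources attain the entire Pareto frontier of average ages (Theorem 3).
- For a single queue with compound Poisson cross traffic, i.i.d. service, finite variances and no rate cap, the worst-case gain from feedback is exactly a factor of two (Theorem 4).

### A. Prior Work

The multi-source M/M/1 queue is analyzed in [2]–[4]. Inoue and Mandjes [5] give the age transform, and bounds, for a renewal source with Poisson cross traffic. These works evaluate given update processes and tune their rates.

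The closest optimality result is due to Talak, Karaman and Modiano [6]; see also [7]. For one source, exponential service and no cross traffic, periodic updates are best among renewal processes. For general service, [6] compares the G/G/1 queue with the D/D/1 queue, which changes the server as well as the source. We know of no earlier solution for a fixed general server, for non-renewal schedules, or for a shared queue.

With feedback and no cross traffic, optimal policies were found in [8], [9]. The value of feedback on erasure channels is studied in [10].

For mean delay, the optimality of regular arrivals is classical [11]. Hajek [12] and Altman, Gaujal and Hordijk [13] developed it through multimodularity, and we use their argument for the effect of one source on the others. The convexity criterion in Section II is also known [14], [15]. The new steps are its application to delivery times under cross traffic, the inequality (7) that controls the term $E[XT]$, and the analysis of feedback.

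### B. System Model

The shared server works at unit speed and has an infinite buffer. A tagged source generates updates at times $0\le t_1\le t_2\le\cdots$, finitely many in each bounded interval. Put $t_0=0$ and $X_k=t_k-t_{k-1}$, and let $A(\tau)$ count the updates generated by time $\tau$. Update $k$ needs service time $S_k\ge0$ and is delivered at time $t_k'$. We take $\Delta(0)=0$ and define the average age
$$\Delta=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E[\Delta(t)]\,dt .$$

Cross traffic brings work $C(t)-C(s)$ during $(s,t]$. The process $C$ is defined on $\mathbb R$, is nondecreasing and right-continuous, and has $C(0)=0$. Ties are served with cross traffic first and updates in index order.

Before the shared queue, the updates may cross $H\ge0$ private FCFS links in series. Link $h$ has a continuous nondecreasing cumulative capacity $R_h(t)$ that tends to infinity, and update $k$ needs $S_k^h\ge0$ units of it. If the link starts this update at time $t$, it finishes at
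$$\psi_k^h(t)=\inf\{u\ge t: R_h(u)-R_h(t)\ge S_k^h\},$$
which is nondecreasing in $t$. We make three assumptions.

- **(A1)** The vector process $(C,R_1,\dots,R_H)$ has stationary increments.
- **(A2)** The vectors $(S_k,S_k^1,\dots,S_k^H)$ form a stationary sequence, independent of the process in (A1), and $m=E[S_k]>0$.
- **(A3)** Every finite batch of updates generated at time $0$ is delivered in finite expected time.

No Markov or ergodic property is needed, and the links may be correlated with each other and with the cross traffic. For $H=0$, (A3) says that $m$ and the mean workload of the cross traffic alone are finite.

A policy is *open-loop* if the possibly random schedule $(t_k)$ is independent of the collection of all quantities in (A1) and (A2). It is *periodic* if its gaps after the first update all equal one constant $x$. It meets the *rate cap* $\bar\lambda\in(0,\infty]$ if $\limsup_{\tau}E[A(\tau)]/\tau\le\bar\lambda$. We write $\underline x=1/\bar\lambda$, so $\underline x=0$ means no cap.

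In the *$N$-source model*, $H=0$. Source $i$ generates updates as a stationary point process on $\mathbb R$ with finite rate $\lambda_i$. Its service times form a stationary sequence with mean $m_i\in(0,\infty)$. The point processes, the service sequences and any further stationary cross traffic are mutually independent. The queue is in its minimal stationary regime, and $\Delta_i=E[\Delta_i(0)]$. The model of [2] is the case of Poisson sources and exponential service.

## II. Submodular Functions for AoI

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and let $\mathbf 1$ be the all-ones vector. A function $F$ on $\mathbb R^n$ or $\mathbb Z^n$ is *submodular* if
$$F(\mathbf y\vee\mathbf z)+F(\mathbf y\wedge\mathbf z)\le F(\mathbf y)+F(\mathbf z).$$
Sums and averages of submodular functions are submodular.

Call $F$ *max-preserving* if $F(\mathbf y\vee\mathbf z)=F(\mathbf y)\vee F(\mathbf z)$. Such a function is nondecreasing. Hence $F(\mathbf y\wedge\mathbf z)\le F(\mathbf y)\wedge F(\mathbf z)$, and it is submodular. The max-preserving functions include the coordinates. They are closed under maxima and under composition with nondecreasing scalar maps.

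The following criterion belongs to the theory of L-convexity [14]; see also [15]. We include a proof.

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R$ be nondecreasing and submodular. Suppose that, for some constant $r$, $F(\mathbf z+c\mathbf 1)=F(\mathbf z)+rc$ for all $\mathbf z$ and $c$. Then $F$ is convex.*

*Proof.* Monotonicity and the translation rule make $F$ Lipschitz. Convolution with a smooth, compactly supported probability density preserves the hypotheses and approximates $F$ uniformly. So we may take $F$ smooth. Its Hessian $(h_{ij})$ has $h_{ij}\le0$ for $i\ne j$ by submodularity, and zero row sums by the translation rule. Therefore
$$\sum_{i,j}h_{ij}y_iy_j=-\sum_{i<j}h_{ij}(y_i-y_j)^2\ge0.\qquad\blacksquare$$

To apply this to age, let $d(u)$ be the delivery time of the first update generated at or after time $u$, with $d(u)=\infty$ if there is none. Updates are delivered in order, so $\Delta(t)=\int_0^t 1\{d(u)>t\}\,du$. Consequently
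$$\int_0^\tau\Delta(t)\,dt=\int_0^\tau\big[\min\{d(u),\tau\}-u\big]\,du. \tag{1}$$
In the $N$-source model, $\Delta_i(0)=\int_{-\infty}^0 1\{d_i(u)>0\}\,du$, and stationarity gives
$$\Delta_i=E[d_i(0)]. \tag{2}$$

## III. Submodular Analysis of Age

Update $k$ leaves link $h$ at time
$$b_k^h=\psi_k^h\big(b_k^{h-1}\vee b_{k-1}^h\big),\qquad b_k^0=t_k,\quad b_0^h=-\infty. \tag{3}$$
It joins the shared queue at $b_k=b_k^H$. Its time there equals the workload just after it joins:
$$t_k'-b_k=\sup_{s<b_k}\Big[C(b_k)-C(s)+\sum_{j\le k:\,b_j>s}S_j-(b_k-s)\Big].$$
The inner sum is the maximum of $S_j+\cdots+S_k$ over those $j\le k$ with $b_j>s$. Define the nondecreasing process $I(t)=\sup_{s<t}[s-C(s)]$. Exchanging the two maximizations gives
$$t_k'=C(b_k)+\max_{1\le j\le k}\big[I(b_j)+S_j+\cdots+S_k\big]. \tag{4}$$

Equations (3) and (4) define $t_n'$ as a random function $D_n(\mathbf t)$ of $\mathbf t=(t_1,\dots,t_n)$. They make sense for every $\mathbf t\in\mathbb R^n$, ordered or not. Put $F_n(\mathbf t)=E[D_n(\mathbf t)]$.

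**Lemma 1.** *$F_n$ is finite, nondecreasing and convex, and $F_n(\mathbf t+c\mathbf 1)=F_n(\mathbf t)+c$.*

*Proof.* By induction in (3), each $b_j$ is a max-preserving function of $\mathbf t$. So is each of the two terms in (4). Thus $D_n$ is nondecreasing and submodular on every sample path.

By (A1), $D_n(\mathbf t+c\mathbf 1)-c$ has the law of $D_n(\mathbf t)$. Also $\min_jt_j\le D_n(\mathbf t)\le D_n((\max_jt_j)\mathbf 1)$, so $D_n(\mathbf t)$ is integrable by (A3). Theorem 1 now applies with $r=1$. $\blacksquare$

The function $D_n$ itself is generally not convex, since it jumps whenever an update moves behind a cross-traffic job. Convexity appears only after averaging.

Deleting earlier updates cannot delay a later one in (3) and (4). By (A2), for a deterministic schedule and $k\ge n$,
$$t_k'\ \text{ is stochastically at least }\ D_n(t_{k-n+1},\dots,t_k). \tag{5}$$
We write $f_k=F_n(t_{k-n+1},\dots,t_k)-t_k$ for the resulting lower bound on the mean delay of update $k$.

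Under period $x$, the $n$th update has mean delay
$$T_n(x)=F_n\big(-(n-1)x,\dots,-x,0\big).$$
Each $T_n$ is convex and nonincreasing. For $x\ge0$, (5) shows that $T_n(x)$ increases with $n$ to a limit $T(x)\in(0,\infty]$, the stationary mean delay.

Fix $n\ge2$. Let $x_n$ minimize $x/2+T_n(x)$ over $x\ge\underline x$, and let $\delta_n$ be the minimum. This function has a subgradient $\beta$ at $x_n$ with
$$\beta\ge0,\qquad \beta(x_n-\underline x)=0 .$$
By the chain rule for subgradients [16, Theorem 23.9], $F_n$ has a subgradient $(p_{n-1},\dots,p_0)$ at $(-(n-1)x_n,\dots,0)$ such that $\beta=\frac12-\sum_l lp_l$. Each $p_l$ is nonnegative because $F_n$ is nondecreasing.

Put $w_i=\sum_{l>i}p_l$ for $0\le i\le n-2$. The subgradient inequality, evaluated at $(t_{k-n+1}-t_k,\dots,0)$, reads
$$f_k\ge T_n(x_n)-\sum_i w_i(X_{k-i}-x_n),\qquad w_i\ge0,\quad \sum_iw_i=\tfrac12-\beta. \tag{6}$$
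Thus, at the best period, the total sensitivity of the delay to the preceding gaps is at most $1/2$. The term $X_k/2$ in the age is just large enough to absorb it. Adding $X_k/2$ to (6) gives
$$\frac{X_k}2+f_k\ \ge\ \delta_n+\beta(X_k-\underline x)+\sum_iw_i(X_k-X_{k-i}).$$
Multiply by $X_k$, and use
$$X_k(X_k-\underline x)\ge\underline x(X_k-\underline x),\qquad 2X_k(X_k-X_{k-i})\ge X_k^2-X_{k-i}^2 .$$
Each of these inequalities discards one square. We obtain
$$\frac{X_k^2}2+X_kf_k\ \ge\ \delta_nX_k+\beta\underline x(X_k-\underline x)+\frac12\sum_iw_i\big(X_k^2-X_{k-i}^2\big). \tag{7}$$

The left side is a lower bound on the expected area that update $k$ contributes to the age. When we sum over $k$, the last term telescopes, and the rate cap makes the middle term nonnegative on average. Appendix A handles the boundary terms and the limit $n\to\infty$, which gives the main result.

**Theorem 2.** *Assume (A1)–(A3). The periodic policy with period $x>0$ has average age $x/2+T(x)$. Every open-loop policy that meets the rate cap $\bar\lambda$ satisfies*
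$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau E[\Delta(t)]\,dt\ \ge\ \Delta^*:=\inf_{x\ge1/\bar\lambda}\Big[\frac x2+T(x)\Big]. \tag{8}$$
*If $\Delta^*$ is finite, the infimum is attained at some $x^*>0$, so the policy with period $x^*$ is optimal.*

The search over all schedules is thereby reduced to a convex problem in one variable.

With several sources, a change in one schedule also changes the cross traffic of all the others. Appendix B applies Theorem 1 a second time, to packet counts instead of times, and shows that this change can be made harmless.

**Theorem 3.** *In the $N$-source model, suppose that $\Delta_1,\dots,\Delta_N$ are finite.*

*(a) For each source $j$ there is a period $x_j\ge1/\lambda_j$ such that replacing source $j$ by a periodic source, with this period and an independent uniform phase, increases none of $\Delta_1,\dots,\Delta_N$.*

*(b) There are periodic sources, with periods $x_i\ge1/\lambda_i$ and independent uniform phases, whose average ages are at most $\Delta_1,\dots,\Delta_N$ respectively.*

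Hence, for any nondecreasing objective of the $N$ ages, it suffices to optimize over $N$ periods. Jitter, bursts and Markov modulation give independent stationary sources no advantage. The ages here are expectations that include the random phases.

## IV. Evaluation

### A. Poisson Cross Traffic

In this subsection and the next, $H=0$ and there is no rate cap. The $S_k$ are i.i.d. with variance $s^2<\infty$. The process $C$ is compound Poisson, with load $\rho_c=E[C(1)]<1$ and $\sigma^2=\operatorname{Var}C(1)<\infty$. Put $\epsilon=1-\rho_c$ and $v=\sigma^2/(2\epsilon)$.

Let $B,B_1,B_2,\dots$ be i.i.d. busy periods of the cross-traffic queue, each started by the work of one update. Then
$$E[B]=\frac m\epsilon,\qquad \operatorname{Var}B=\frac{m\sigma^2}{\epsilon^3}+\frac{s^2}{\epsilon^2}.$$
For $x>m/\epsilon$, let $W(x)$ be the stationary mean wait in the D/G/1 queue with period $x$ and service time $B$. The delay decomposition in [5, Lemma 5] (see also Ott [17]) gives, on taking means,
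$$T(x)=m+v+\epsilon W(x).$$

The term $j=1$ in (4) gives $T_n(x)\ge v+nm-\epsilon(n-1)x$. So $T(x)=\infty$ for $x<m/\epsilon$. Since $T$ is nonincreasing, Theorem 2 and Spitzer's formula for $W(x)$ [18] give the minimum age over all open-loop policies:
$$\Delta^*=m+v+\inf_{x>m/\epsilon}\Big[\frac x2+\epsilon\sum_{k\ge1}\frac1kE(B_1+\cdots+B_k-kx)^+\Big]. \tag{9}$$

For closed-form bounds we use the identity behind Kingman's inequality [18, Ch. X]:
$$2(x-E[B])\,W(x)=\operatorname{Var}B-\operatorname{Var}Y,$$
where $Y$ is the idle time between two successive arrivals. Here $0\le Y\le x$ and $E[Y]=x-E[B]$, so $0\le\operatorname{Var}Y\le x(x-E[B])$. Define
$$\hat\Delta(x)=\frac x2+m+v+\frac{\epsilon\operatorname{Var}B}{2(x-m/\epsilon)} .$$
It follows that
$$\rho_c\hat\Delta(x)\ \le\ \hat\Delta(x)-\frac{\epsilon x}2\ \le\ \frac x2+T(x)\ \le\ \hat\Delta(x). \tag{10}$$
Upper bounds of this kind appear in [5]. Minimizing over $x$ gives
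$$\rho_c\hat\Delta\le\Delta^*\le\hat\Delta,\qquad \hat\Delta:=m+\frac{m+\sigma^2}{2\epsilon}+\frac{\sqrt{m\sigma^2+\epsilon s^2}}{\epsilon}. \tag{11}$$

For the exponential server of rate $\mu$ in [2], this becomes
$$\hat\Delta=\frac{3/2+\sqrt{1+\rho_c}}{\mu(1-\rho_c)} .$$
By [2, Theorem 2], the age of a Poisson source with load $\rho_i<\epsilon$ is a positive term plus $1/(\mu(\epsilon-\rho_i))+\rho_c/(\mu\rho_i)$. It is therefore at least $(1+\sqrt{\rho_c})^2/(\mu(1-\rho_c))$.

For example, at $\mu=1$ and $\rho_c=0.9$, every Poisson source has age above $37.9$, while the open-loop optimum lies between $25.9$ and $28.8$. As $\rho_c\to1$, $\mu(1-\rho_c)\Delta^*$ tends to $3/2+\sqrt2$.

### B. The Value of Feedback

A *causal* policy may choose $t_k$ using private randomness, the service times $S_1,\dots,S_{k-1}$, and the whole past of $C$. Formally, $t_k$ is a stopping time of the filtration of $C$, enlarged by $S_1,\dots,S_{k-1}$ and an independent random seed. Such a policy knows the exact workload. The class therefore includes policies that use acknowledgements or queue lengths.

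**Theorem 4.** *Under the assumptions of Section IV-A, every causal policy has $\Delta\ge\Delta^*/2$. For each $c>1/2$, some system satisfying these assumptions has a causal policy with $\Delta<c\Delta^*$.*

The proof is in Appendix C. The extremal systems are heavily loaded by small jobs and are occasionally hit by a very large one.

### C. Limits of the Results

*A rate cap cannot be replaced by a prescribed rate.* Take $H=0$ and $C=0$, and let the service times repeat the pattern $3,0,0$ with a uniform starting index. For $1\le x\le3/2$, the three delays are $3$, $3-x$ and $3-2x$, so the periodic age is $3-x/2$. Choosing between $x=1$ and $x=3/2$ by a fair coin gives rate $5/6$ and age $2.375$. The periodic policy of rate $5/6$ has age $2.4$.

*Theorem 2 fails for two shared queues in series.* Let cross-traffic jobs enter the first queue with period $5$ and uniform phase. They need service $0$ at the first queue and $3$ at the second. Updates need $2$ at the first and $0$ at the second.

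If all gaps are at least $2$, updates never wait at the first queue, and jobs never wait at the second. Suppose $X_k=2+g$ with $0\le g\le1$. A job that arrives while update $k-1$ is in service at the first queue delays update $k$ by $1-g$. A job that arrives at $t_k-y$, with $0<y<g$, delays it by $1-y$. No other job delays it. Its mean wait is thus $[2(1-g)+g-g^2/2]/5$, and
$$X_k/2+E[t_k'-t_k]=2.4+0.7X_k-0.1X_k^2 .$$
Impose the cap $\bar\lambda=1/2.7$. Periods in $[2.7,3]$ give age at least $3.561$, and periods $x\ge3$ give $x/2+2.1\ge3.6$. Alternating the gaps $2.4$ and $3$ meets the cap and gives $(2.4\cdot3.504+3\cdot3.6)/5.4<3.558$.

*Theorem 4 fails for general stationary cross traffic.* Let $S_k=1$. Let $C(t)=(1-\epsilon)t$ with probability $\epsilon$, and $C=0$ otherwise. Periods below $1/\epsilon$ have infinite mean delay, so $\Delta^*\ge1/(2\epsilon)$. A causal source can see which case holds and use period $1/\epsilon$ or $1$ accordingly. Its age is at most $2$.

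## V. Conclusion

Without feedback, minimizing average age through one shared FCFS queue with stationary cross traffic amounts to choosing a period. The same holds jointly for independent stationary sources that feed the queue directly. In the Poisson setting of Section IV-A, complete knowledge of the queue can at best halve the age. We have not treated nonlinear age penalties or sources that coordinate their phases. It also remains open whether periodic updating is optimal on a path of several shared queues with Poisson cross traffic.

## Appendix A: Proof of Theorem 2

First fix a deterministic schedule. If it has finitely many updates, its time-average age tends to infinity, so assume it has infinitely many.

Fix $n\ge2$ and $M>0$. Put $r_M=E(D_n(\mathbf 0)-M)^+$, which tends to $0$ as $M\to\infty$ by (A3). Let $K=A(\tau-M)$, with $\tau$ large enough that $K\ge n$.

For $n\le k\le K$ we have $\min\{t_k',\tau\}-t_k\ge\min\{t_k'-t_k,M\}$. By monotonicity and (A1), $D_n(t_{k-n+1},\dots,t_k)-t_k$ is stochastically at most $D_n(\mathbf 0)$. Together with (5), this gives
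$$E[\min\{t_k',\tau\}]-t_k\ge f_k-r_M .$$
Also $d(u)>\tau-M$ for $u>t_K$. Hence (1) yields
$$\int_0^\tau E[\Delta(t)]\,dt\ \ge\ \sum_{k=n}^K\Big(\frac{X_k^2}2+X_kf_k\Big)-r_M\tau+\frac{(\tau-M-t_K)^2}2. \tag{12}$$

For a schedule with period $x$, we have $f_k=T_n(x)$. So (12) bounds its lower time average below by $x/2+T_n(x)-r_M$. On the other hand, $E[t_k']-t_k=T_k(x)\le T(x)$, so (1) bounds its upper time average above by $x/2+T(x)$. Letting $M\to\infty$ and then $n\to\infty$ proves the first claim.

For a general schedule, put $c=\delta_n+\beta\underline x$ and sum (7) over $n\le k\le K$. For each $i$,
$$\sum_{k=n}^K(X_k^2-X_{k-i}^2)\ge-\sum_{k=1}^{n-1}X_k^2\ge-t_{n-1}^2 .$$
So the sum in (12) is at least $c(t_K-t_{n-1})-\beta\underline x^2K-t_{n-1}^2$. Apply $y^2/2\ge cy-c^2/2$ to the last term of (12). This gives
$$\int_0^\tau E[\Delta(t)]\,dt+\beta\underline x^2A(\tau)\ \ge\ c(\tau-M-t_{n-1})-\frac{c^2}2-t_{n-1}^2-r_M\tau .$$
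Divide by $\tau$, let $\tau\to\infty$, and then let $M\to\infty$. Every deterministic schedule thus satisfies
$$\liminf_{\tau\to\infty}\frac1\tau\Big[\int_0^\tau E[\Delta(t)]\,dt+\beta\underline x^2A(\tau)\Big]\ge\delta_n+\beta\underline x. \tag{13}$$

For a random open-loop policy, condition on the schedule and apply Fatou's lemma to (13). The rate cap bounds the upper limit of $E[\beta\underline x^2A(\tau)]/\tau$ by $\beta\underline x$; this term is absent when $\underline x=0$. So the left side of (8) is at least $\delta_n$ for every $n$.

The numbers $\delta_n$ increase to a limit $\delta\le\Delta^*$. If $\delta=\infty$, we are done. Otherwise $\underline x\le x_n\le2\delta$, and a subsequence of $x_n$ converges to some $x^*\ge\underline x$. For $n\ge j$ we have $x_n/2+T_j(x_n)\le\delta_n\le\delta$. Continuity of $T_j$ gives $x^*/2+T_j(x^*)\le\delta$.

Letting $j\to\infty$ shows that $x^*/2+T(x^*)=\delta=\Delta^*$. Finally $x^*>0$, because $T_n(0)\ge nm$. $\blacksquare$

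## Appendix B: Proof of Theorem 3

Part (b) follows by applying part (a) to the sources one at a time. We prove (a).

*The age of source $j$.* Treat all other work as cross traffic. Its workload at time $0$ is at most $d_j(0)$, so it has finite mean by (2). Thus (A1)–(A3) hold.

Delete the updates of source $j$ generated before time $0$, and reset its age to zero at time $0$. This can only lower its age at later times. What remains is an open-loop policy that meets the cap $\lambda_j$. By Theorem 2,
$$\Delta_j\ge x_j/2+T(x_j)\quad\text{for some }x_j\ge1/\lambda_j.$$
By (2) and monotone convergence, the right side is the age of a stationary source with period $x_j$ and uniform phase.

*The age of a source $i\ne j$.* This step follows the method of [12], [13]. Condition on everything except the generation and service times of source $j$. Let $\theta$ be the generation time of the first update of source $i$ at or after time $0$. Almost surely source $j$ has no update at $\theta$. For $y>0$, define:

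- $G(y)$, the work not from source $j$ that arrives in $(\theta-y,\theta]$, up to and including this update, minus $y$;
- $Q(y)$, the number of updates of source $j$ in $(\theta-y,\theta]$;
- $\Sigma(a)$, the total service time of the last $a$ updates of source $j$ before $\theta$.

The workload formula gives
$$d_i(0)=\theta+\sup_{y>0}\big[G(y)+\Sigma(Q(y))\big]. \tag{14}$$
The bracket is left-continuous in $y$, so the supremum may be taken over an enumeration $y_1,y_2,\dots$ of the positive rationals.

Under the conditioning, $G$ is fixed and $E[Q(y)]=\lambda_jy$. The service sequence of source $j$ is stationary and independent of its generation times. So $\Sigma$ is independent of $Q$, and its law does not depend on the point process. Using the subsequent service times, extend $\Sigma$ to a nondecreasing process on $\mathbb Z$ with stationary increments of mean $m_j$.

For $\mathbf a\in\mathbb Z^n$ and $\mathbf z\in\mathbb R^n$, put
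$$\Phi(\mathbf a)=E\max_{l\le n}\big[G(y_l)+\Sigma(a_l)\big],\qquad \bar\Phi(\mathbf z)=\int_0^1\Phi(\lfloor\mathbf z+u\mathbf 1\rfloor)\,du .$$
The function $\Phi$ is an average of max-preserving functions, so it is nondecreasing and submodular. Stationarity of the increments gives $\Phi(\mathbf a+\mathbf 1)=\Phi(\mathbf a)+m_j$.

The coordinatewise floor commutes with $\vee$ and $\wedge$. Hence $\bar\Phi$ is also nondecreasing and submodular, and it agrees with $\Phi$ on $\mathbb Z^n$. Moreover,
$$\bar\Phi(\mathbf z+c\mathbf 1)-\bar\Phi(\mathbf z)=\int_0^c\big[\Phi(\lfloor\mathbf z+u\mathbf 1\rfloor+\mathbf 1)-\Phi(\lfloor\mathbf z+u\mathbf 1\rfloor)\big]\,du=cm_j .$$
By Theorem 1, $\bar\Phi$ is convex. With $\mathbf y=(y_1,\dots,y_n)$, Jensen's inequality and $\lambda_j\ge1/x_j$ give
$$E\,\Phi\big(Q(y_1),\dots,Q(y_n)\big)\ \ge\ \bar\Phi(\lambda_j\mathbf y)\ \ge\ \bar\Phi(\mathbf y/x_j).$$

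For the periodic replacement, $Q(y_l)=\lfloor y_l/x_j+U\rfloor$ almost surely, with a single $U$ uniform on $[0,1]$. The left side then equals $\bar\Phi(\mathbf y/x_j)$. Let $n\to\infty$ by monotone convergence and remove the conditioning. By (14) and (2), the replacement does not increase $\Delta_i$. $\blacksquare$

## Appendix C: Proof of Theorem 4

### Lower bound

We use the following form of the martingale strong law [19]. If $M$ is a locally square-integrable martingale, in discrete or continuous time, with predictable variation $\langle M\rangle$, then almost surely
$$\sup_t\frac{|M_t|}{(1+\langle M\rangle_t)^{3/5}}<\infty. \tag{15}$$

Fix a causal policy. Let $V(u)$ be the total workload, and let $\xi(u)=u-t_{k-1}$ for $u\in(t_{k-1},t_k]$. We apply (15) to
$$\sum_{k\le K}X_k(S_k-m),\qquad \int_0^t\xi(u)\,(dC(u)-\rho_c\,du),\qquad \int_0^tV(u-)\,(dC(u)-\rho_c\,du). \tag{16}$$
For the first process, reveal $C$ and the seed initially and then the $S_k$ one by one, omitting terms with $t_k=\infty$. For the other two, reveal all the $S_k$ and the seed initially and then $C$ in time order. The predictable variations are $s^2\sum X_k^2$, $\sigma^2\int\xi^2$ and $\sigma^2\int V^2$.

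Fix a sample path on which these three bounds hold, together with the ordinary strong laws for $C$, its squared jumps, $S_k$ and $S_k^2$. Let $\ell=\liminf_\tau\tau^{-1}\int_0^\tau\Delta(t)\,dt$. By Fatou's lemma, it suffices to show $\ell\ge\Delta^*/2$. Assume $\ell<\infty$, and let $\tau\to\infty$ along a sequence that attains $\ell$.

*Step 1: choice of an endpoint.* By (1), some $u\in[\tau-2\tau^{3/4},\tau-\tau^{3/4}]$ has $\min\{d(u),\tau\}-u=O(\tau^{1/4})$. For large $\tau$ this forces $d(u)<\tau$. Let $K$ index the first update generated at or after $u$, put $t=t_K$, and ignore later updates. Then $t/\tau\to1$, $V(t)=t_K'-t_K=O(t^{1/4})$, and
$$\mathcal A:=\int_0^t[d(u)-u]\,du\le(\ell+o(1))\,t .$$

*Step 2: decomposition of the area.* For $u\in(t_{k-1},t_k)$, conservation of work gives
$$d(u)-u=V(u)+C(t_k)-C(u)+\int_u^{t_k}1\{V(y)=0\}\,dy+S_k .$$
Integrating over $u$,
$$\mathcal A=\int_0^tV\,du+\int_0^t\xi\,dC+\int_0^t\xi\,1\{V=0\}\,du+\sum_{k\le K}X_kS_k. \tag{17}$$

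In particular $\int_0^tV\,du=O(t)$. Since $V$ decreases at rate at most one, $\big((V(u)-V(t))^+\big)^2/2\le\int_0^tV$ for $u\le t$. Hence $\sup_{u\le t}V(u)=O(\sqrt t)$. Also $\sum_{k\le K}X_k^2\le2\mathcal A=O(t)$.

All three predictable variations are therefore $O(t^{3/2})$. By (15), the processes in (16) are $o(t)$.

*Step 3: the four terms.* The total idle time in $[0,t]$ is
$$J=\epsilon t-\sum_{k\le K}S_k+o(t)\ge0.$$
Also $t^2/K\le\sum_{k\le K} X_k^2=O(t)$. Along a further subsequence, therefore, $t/K\to z$ for some $z\in[m/\epsilon,\infty)$, and $J/t\to\epsilon-m/z$.

The last term of (17) is $mt+o(t)$. The second term is
$$\frac{\rho_c}2\sum_{k\le K}X_k^2+o(t)\ge\frac{\rho_cz}2\,t+o(t).$$
Let $J_k$ be the idle time in $(t_{k-1},t_k]$. The third term is at least
$$\frac12\sum_{k\le K}J_k^2\ge\frac{J^2}{2K}=\frac{(\epsilon z-m)^2}{2z}\,t+o(t).$$

For the first term, note that $V^2/2$ decreases at rate $V$ between arrivals. It rises by $Va+a^2/2$ when work $a$ arrives and finds workload $V$. Dropping the terms $Va$ that belong to updates,
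$$\frac{V(t)^2}2\ \ge\ -\int_0^tV\,du+\int_0^tV(u-)\,dC(u)+\frac{\sigma^2t}2+\frac{K(m^2+s^2)}2+o(t).$$
The left side is $o(t)$, and the two integral terms sum to $-\epsilon\int_0^tV\,du+o(t)$. Combining the four terms,
$$\ell\ \ge\ m+v+\frac{m^2+s^2}{2\epsilon z}+\frac{\rho_cz}2+\frac{(\epsilon z-m)^2}{2z}. \tag{18}$$

*Step 4: a competing period.* Use (10) with $x=z+m/\epsilon$. Since $m\le\epsilon z$, we have $m\sigma^2/(2\epsilon^2z)\le v$, and so
$$\Delta^*\le m+2v+\frac z2+\frac m{2\epsilon}+\frac{s^2}{2\epsilon z}.$$
Write $z=(1+y)m/\epsilon$ with $y\ge0$, and subtract this bound from twice (18). We get
$$2\ell-\Delta^*\ \ge\ m\Big[\frac y{2\epsilon}-y+\frac{1+\epsilon y^2}{1+y}\Big]\ \ge\ my\Big[\frac1{2\epsilon}-1+\frac\epsilon2\Big]\ \ge\ 0 .$$
The middle step uses $1+\epsilon y^2\ge\epsilon(1+y^2)\ge\epsilon y(1+y)/2$.

### Tightness

Fix $\epsilon\in(0,1)$ and take $S_k=1$. For small $\eta>0$, let the cross traffic consist of two independent Poisson streams. One has jobs of size $1/\eta$ and load $r=\eta(1-\rho_c\eta)/(1-\eta^2)$. The other has jobs of size $\eta$ and load $\rho_c-r$. Then $\sigma^2=r/\eta+(\rho_c-r)\eta=1$, and (11) gives
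$$\Delta^*\ge2(1-\epsilon)/\epsilon. \tag{19}$$

Put $z=1/\epsilon$ and
$$\kappa_j=2\sup_{0\le u\le z}|C(jz+u)-C(jz)-\rho_cu|,\qquad\kappa=E[\kappa_j].$$
Doob's inequality for the small jobs and a first-moment bound for the large ones give $\kappa\le4\sqrt{\eta z}+4rz$. So $\kappa\to0$ as $\eta\to0$.

Fix an integer $L\ge2$. At time $jz$, for $j\ge1$, the source observes the workload $W_j$. It sends an update if $W_j\le1$ or if $L$ divides $j$. Let $Z_j=1$ if it does *not* send, and $Z_j=0$ otherwise. Below, a bar denotes the upper limit of the averages of expectations over $j$.

Since $W_j\ge Z_j$ and $\epsilon z=1$, the workload formula gives
$$W_{j+1}\le W_j-Z_j+\kappa_j. \tag{20}$$
Hence $\overline{Z}\le\kappa$.

Between decision times, starting from workload $w$, we have $\frac d{du}E[V^2]=1-2\epsilon E[V]$ and $E[V]\ge w-\epsilon u$. Integrating over $[0,z]$ with $w=W_j+1-Z_j$,
$$E[W_{j+1}^2]\le E[(W_j-Z_j)^2]+z\le E[W_j^2]-2E[Z_jW_j]+1+z .$$
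These moments are finite because the job sizes are bounded. Hence $\overline{ZW}\le(z+1)/2$.

If $L$ does not divide $j$, then $W_j\le Z_jW_j+1$. If $L$ divides $j$, then (20) gives $E[W_j]\le E[W_{j-i}]+L\kappa$ for $1\le i<L$. Averaging this over $i$,
$$\overline W\le\frac L{L-1}\cdot\frac{z+3}2+\kappa .$$

Now take $u\in((j-1)z,jz]$. The next update is sent at one of the times $jz,\dots,(j+L-1)z$, and it is sent at $jz$ unless $Z_j=1$. By (20),
$$d(u)-u\le(jz-u)+LzZ_j+W_j+\kappa_j+\cdots+\kappa_{j+L-1}+1 .$$
By (1), the average age is at most
$$\frac z2+\frac L{L-1}\cdot\frac{z+3}2+1+(Lz+L+1)\kappa .$$
Choose $L$ large and then $\eta$ small, so that this is at most $z+3$. With (19),
$$\frac{\Delta}{\Delta^*}\le\frac{1+3\epsilon}{2(1-\epsilon)},$$
which tends to $1/2$ as $\epsilon\to0$. $\blacksquare$
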